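# The price of measuring only the economic cost under small disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle-based economic predictive control operates a plant from measurements of its stage cost alone. This paper determines how well any controller with this information can hold a disturbed plant at its optimal steady state. We consider smooth plants with an invertible linearization, an interior optimum and strict dissipativity with a quadratic margin. The disturbances are independent, bounded by a small $\sigma$, and have a regular density. State feedback then loses $O(\sigma^2)$ on average if the linearization is controllable.

Suppose that the state gradient of the cost is nonzero at the optimum. If the linearized cost hides a Jordan block of size $r$ on the unit circle, every cost-only controller has a loss of order at least $\sigma^{4r/(4r-1)}$. If it hides an exponentially unstable mode, the order is at least $\sigma$. In both cases the worst-case deviation has order at least $\sqrt\sigma$. These bounds hold with a known model, exact measurements and unlimited memory, and optimality itself hides every integrator. Under controllability and a second-order observability condition, we construct controllers that attain them.

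## 1. Introduction

Economic model predictive control (MPC) optimizes the operating cost of a plant directly. Its stability theory rests on strict dissipativity and on the associated rotated cost [2], and it normally requires the state to be measured or estimated.

In [1], Manzano, Muñoz de la Peña and Limon propose to measure only the economic cost, and to forecast it with an autoregressive model called the oracle. They argue that a Morse condition on the cost yields such an oracle, and that an exact oracle reproduces the control law of state-based economic MPC. For inexact oracles they give an input-to-state stability (ISS) result with an unspecified gain. This leaves open whether the equivalence with state feedback survives small disturbances, at least up to a constant factor.

Several lines of work bear on this question. Probing has been used to stabilize systems at unobservable targets in [3, 4, 5], and ISS under positive outputs is studied in [6]. In [7], nonlinear plants are practically stabilized from cost measurements, assuming that the cost gradient vanishes at the target. Information rates needed for stabilization through a given sensor are derived in [8], and policies under action-dependent observations are compared in [9]. The balance between dither and drift is classical in extremum control, where a parabola with a wandering minimizer is observed through a noisy sensor [10]; see also [11] for a fixed minimizer. The same balance underlies the exponent $4/3$ below.

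In this paper we show that the equivalence can fail by an unbounded factor, and we find the exact order of the failure. The setting is local: a smooth, strictly dissipative plant starts at an interior optimum and is disturbed with size $\sigma$ in all state directions. Under Assumptions 1–3 below, the optimal average loss is either $O(\sigma^2)$ or has exact order $\sigma^\alpha$, with

$$\alpha\in\left\{\tfrac43,\ \tfrac87,\ \tfrac{12}{11},\ \dots\right\}\cup\{1\}.$$

The exponent is read from the linearization, and every value occurs. The lower bounds apply to all causal controllers, so no choice of oracle, memory, horizon or learning rule avoids them. In particular, an integrator, such as a tank level, forces a loss of order at least $\sigma^{4/3}$ whenever the state gradient of the cost is nonzero.

We are not aware of an earlier classification of this kind for nonlinear plants. The lower bound is related to the posterior Cramér–Rao inequality [12] and to its use in adaptive control [13]. Since our measurements are exact, we integrate by parts along flows that preserve them, an idea familiar from statistical mechanics [14]. The matching controller uses Lepskii's selection rule [15]. No theorem of [1] is used in the proofs.

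Section 2 formulates the problem and Section 3 states the main theorem. Sections 4 and 5 prove the lower and upper bounds. Section 6 gives two practical consequences and Section 7 contains a case study.

### Notation

The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $z=(x,u)$. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, depend on the problem data but not on $\sigma$, time or the controller. We write $a\asymp b$ if $cb\le a\le Cb$ for all sufficiently small $\sigma$.

## 2. Problem formulation

The plant is

$$x(k+1)=f(x(k),u(k))+\sigma w(k),\qquad x(0)=0, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathcal U\subset\mathbb R^m$ and $0<\sigma\le1$. The measured signal is $\ell(k)=\ell(x(k),u(k))$. The operating region $\mathcal Z=\mathcal X\times\mathcal U$ is compact. The optimal steady state is placed at the origin, in the interior of $\mathcal Z$, with $f(0,0)=0$ and $\ell(0,0)=0$. Set

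$$A=\partial_xf(0,0),\qquad B=\partial_uf(0,0),\qquad q=\nabla_x\ell(0,0).$$

**Assumption 1.** The functions $f$ and $\ell$ are smooth on $\mathbb R^{n+m}$, and $A$ is invertible. The vectors $w(k)$ are independent, with zero mean and a common $C^1$ density $p$ supported in the closed unit ball. The score $\psi=\nabla p/p$, set to zero where $p=0$, satisfies $\mathbb E|\psi(w)|^2<\infty$.

For example, $p$ may be proportional to $\max\{0,1-|w|^2\}^2$.

**Assumption 2.** There is a smooth storage function $\lambda:\mathbb R^n\to\mathbb R$ such that the rotated cost satisfies

$$L(z):=\ell(z)+\lambda(x)-\lambda(f(z))\ge c|z|^2,\qquad z\in\mathcal Z. \tag{2}$$

This is strict dissipativity with a quadratic margin.

### 2.1. Cost-only controllers

A *cost-only controller* $\kappa$ is a sequence of Borel maps

$$u(k)=\kappa_k(\ell(0),\dots,\ell(k-1))\in\mathcal U. \tag{3}$$

It may depend on $f$, $\ell$, $p$ and $\sigma$. Past inputs are functions of past costs, so (3) includes oracle-based controllers with any memory and any online update. The controller is *admissible* if $x(k)\in\mathcal X$ almost surely for all $k$.

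### 2.2. Performance

The average loss and the worst-case deviation are

$$J(\kappa)=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E\,\ell(k),\qquad G(\kappa)=\sup_{|w(\cdot)|\le1}\ \sup_k|z(k)|. \tag{4}$$

Let $J^*(\sigma)$ be the infimum of $J$ over admissible cost-only controllers, with $\inf\emptyset=\infty$. Let $G^*(\sigma)$ be the infimum of $G$ over all cost-only controllers. We also use

$$a(k)=\min\{1,|z(k)|\},\qquad \mu_k=\mathbb E\,a(k)^2,\qquad \mu=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mu_k.$$

**Lemma 1.** *Under Assumptions 1 and 2, every admissible causal controller, whatever it measures, satisfies*

$$c\mu-C\sigma^2\le J\le C\sup_k\mathbb E|z(k)|^2+C\sigma^2. \tag{5}$$

*Proof.* The origin is an interior minimum of $L$ with value zero, so $c|z|^2\le L(z)\le C|z|^2$ on $\mathcal Z$. Since $w(k)$ is centred and independent of $z(k)$, Taylor's formula gives $\mathbb E\lambda(x(k+1))=\mathbb E\lambda(f(z(k)))+O(\sigma^2)$. Hence

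$$\mathbb E\,\ell(k)=\mathbb EL(z(k))+\mathbb E\lambda(x(k+1))-\mathbb E\lambda(x(k))+O(\sigma^2).$$

The storage terms telescope and are bounded on $\mathcal X$. ∎

If $(A,B)$ is controllable, a stabilizing linear state feedback keeps $|z(k)|\le C\sigma$ and therefore loses $O(\sigma^2)$. This is our benchmark.

## 3. The hidden modes

**Definition 1.** The *hidden subspace* is

$$\mathcal N=\{v:\ q^TA^kv=0\text{ for all }k\ge0\}.$$

The spectral radius of $A|_{\mathcal N}$ is denoted $\varrho$, with $\varrho=0$ if $\mathcal N=\{0\}$. If $\varrho=1$, then $r$ is the largest size of a Jordan block of $A|_{\mathcal N}$ with an eigenvalue of modulus one.

Some modes are hidden for every economic cost.

**Proposition 1.** *Under Assumptions 1 and 2, $\ker(A-I)\subseteq\mathcal N$. Moreover, every eigenvalue of $A$ with geometric multiplicity at least two is an eigenvalue of $A|_{\mathcal N}$.*

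*Proof.* Put $\eta=\nabla\lambda(0)$. The condition $\nabla_xL(0)=0$ reads

$$q=(A-I)^T\eta. \tag{6}$$

If $Av=v$, then $q^TA^kv=q^Tv=0$. For the second claim, a complex eigenspace of dimension at least two contains a nonzero vector annihilated by $q^T$. ∎

The first claim is a counterpart of the familiar loss of steady-state gain at an optimum. The second applies to identical units operated in parallel.

Hidden modes can be seen only through higher-order terms. Let $H_k(x,u)$ be the cost at time $k$ of the undisturbed plant started at $x$, when the input is $u$ at time zero and vanishes afterwards. Put $\Gamma_k=\partial_u\partial_xH_k(0,0)\in\mathbb R^{m\times n}$.

**Assumption 3.** The pair $(A,B)$ is controllable, and for every nonzero $v\in\mathcal N$ there are $j,k\ge0$ with $\Gamma_kA^jv\ne0$.

The second requirement is our second-order observability condition. In two important cases it follows from a nonsingular Hessian.

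**Proposition 2.** *Let Assumption 1 hold, let $(A,B)$ be controllable and let $Q=\nabla_{xx}\ell(0,0)$ be nonsingular. If $f$ is linear or $q=0$, then Assumption 3 holds.*

*Proof.* In both cases the chain rule gives $\Gamma_k=(A^{k-1}B)^TQA^k$ for $k\ge1$. If $\Gamma_kA^{n-k}v=0$ for $k=1,\dots,n$, controllability gives $QA^nv=0$, so $v=0$. ∎

We can now state the main result.

**Theorem 1.** *Let Assumptions 1–3 hold. As $\sigma\to0$, the optimal performance of cost-only control is as follows.*

| Case | Condition | Average loss $J^*(\sigma)$ | Deviation $G^*(\sigma)$ |
|---|---|---|---|
| (a) | $q=0$ or $\varrho<1$ | $O(\sigma^2)$ | $\asymp\sigma$ |
| (b) | $q\ne0$ and $\varrho=1$ | $\asymp\sigma^{4r/(4r-1)}$ | $\asymp\sqrt\sigma$ |
| (c) | $q\ne0$ and $\varrho>1$ | $\asymp\sigma$ | $\asymp\sqrt\sigma$ |

*The lower bounds require only Assumptions 1 and 2.*

In case (a), the lower bounds are immediate: $J\ge-C\sigma^2$ by (5), and $G\ge\sigma$ by considering $x(1)$. The next two sections prove the remaining claims.

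## 4. Lower bounds for cost-only control

### 4.1. An information inequality

A *test sequence* consists of vectors $v_0,\dots,v_T$ with $v_0=0$, $|v_T|=1$ and $q^Tv_k=0$ for all $k$. Its defect and its energy are

$$\Delta=\sum_{k=1}^T|v_k-Av_{k-1}|^2,\qquad \Lambda=\sum_{k=1}^T|v_k|^2.$$

**Proposition 3.** *Let Assumption 1 hold and $q\ne0$. Every cost-only controller, admissible or not, satisfies $\mu\ge c\sigma^2$ and, for every test sequence,*

$$\sigma^2\le C\mu\,(\Delta+\mu\Lambda). \tag{7}$$

*The constants depend only on $n$, $m$, $p$, and upper bounds for $1/|q|$ and for the $C^2$ norms of $f$ and $\ell$ on the unit ball.*

*Proof.* Given the past, $x(k)$ has a density bounded by $C\sigma^{-n}$. Thus $|x(k)|\ge c\sigma$ with probability at least $1/2$, and

$$\mu_k\ge c\sigma^2,\qquad k\ge1. \tag{8}$$

*Step 1: flows that preserve the cost.* Write $g=\nabla_x\ell$. Let $\chi(z)$ be a smooth cutoff, equal to one near the origin and supported in a ball of radius at most one on which $|g|\ge|q|/2$. Define

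$$V_k(x,u)=\chi(z)\left(I-\frac{g(z)g(z)^T}{|g(z)|^2}\right)v_k,$$

extended by zero. Then $V_k(0)=v_k$, and the $C^1$ norm of $V_k$ is at most $C|v_k|$. Since $g^TV_k=0$, the flow $\Phi_k^\theta(\cdot,u)$ of $V_k(\cdot,u)$ preserves $\ell(\cdot,u)$.

Fix $t$ and condition on $x(0),\dots,x(t)$. Write $\xi_k=x(t+k)$, $u_k=u(t+k)$, $z_k=(\xi_k,u_k)$ and $w_k=w(t+k)$. The path $\xi=(\xi_1,\dots,\xi_T)$ has density

$$\mathsf p(\xi)=\prod_{k=1}^T\sigma^{-n}\,p\!\left(\frac{\xi_k-f(\xi_{k-1},u_{k-1})}{\sigma}\right).$$

Put $\xi_k^\theta=\Phi_k^\theta(\xi_k,u_k)$. By induction on $k$, the paths $\xi^\theta$ and $\xi$ generate the same costs and the same inputs.

*Step 2: integration by parts.* Let $\phi(x)=\chi(x,0)\,v_T^Tx$. The input $u_k$ does not depend on $\xi_k,\dots,\xi_T$. We may therefore change variables one at a time, starting with the last, to obtain

$$\int\phi(\xi_T)\,\mathsf p(\xi)\,d\xi=\int\phi(\xi_T^\theta)\,\mathsf p(\xi^\theta)\prod_{k=1}^T\det\partial_x\Phi_k^\theta(\xi_k,u_k)\,d\xi.$$

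The inputs do not vary with $\theta$, so the integrand is $C^1$ in $\theta$ even if the controller is discontinuous. For $|\theta|\le1$ its derivative is bounded and has bounded support. Differentiate at $\theta=0$, use that $\nabla p=0$ where $p=0$, and remove the conditioning. This gives

$$\mathbb E\big[\nabla\phi(\xi_T)^TV_T(z_T)\big]=-\mathbb E\big[\phi(\xi_T)S\big], \tag{9}$$

where $S=\sum_{k=1}^TS_k$ and

$$S_k=\operatorname{div}_xV_k(z_k)+\frac1\sigma\,\psi(w_{k-1})^T\big[V_k(z_k)-\partial_xf(z_{k-1})V_{k-1}(z_{k-1})\big].$$

*Step 3: the size of $S$.* Given the states up to $\xi_{k-1}$, both $z_{k-1}$ and $u_k$ are fixed. Integration by parts in $w_{k-1}$, together with $\int\nabla p=0$, shows that $S_k$ has conditional mean zero. Hence $\mathbb ES^2=\sum_k\mathbb ES_k^2$.

The divergence is $O(|v_k|)$, and the square bracket has norm at most

$$|v_k-Av_{k-1}|+C|v_k|\,a(t+k)+C|v_{k-1}|\,a(t+k-1).$$

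Of these quantities, only $a(t+k)$ depends on $w_{k-1}$. It differs by at most $\sigma$ from $\min\{1,|(f(z_{k-1}),u_k)|\}$, which is independent of $w_{k-1}$. Therefore

$$\mathbb E\big[|\psi(w_{k-1})|^2a(t+k)^2\big]\le C(\mu_{t+k}+\sigma^2).$$

Using (8) and $v_0=0$, we conclude that

$$\mathbb ES^2\le C\sigma^{-2}W_t,\qquad W_t:=\Delta+\sum_{k=1}^T|v_k|^2\mu_{t+k}\ge c\sigma^2.$$

*Step 4: conclusion.* We have $|\phi(\xi_T)|\le Ca(t+T)$ and $\nabla\phi(\xi_T)^TV_T(z_T)\ge1-Ca(t+T)$. By (9) and the Cauchy–Schwarz inequality,

$$1\le C\sqrt{\mu_{t+T}}\,\big(1+\sigma^{-1}\sqrt{W_t}\big)\le C\sigma^{-1}\sqrt{\mu_{t+T}W_t}.$$

Average over $t<N$, apply Cauchy–Schwarz again and let $N\to\infty$. This gives (7). ∎

**Remark 1.** The same proof applies after conditioning on an independent random seed. Proposition 3 thus also covers randomized controllers and independent measurement noise.

### 4.2. The average loss

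**Lemma 2.** *Let $\varrho\ge1$. For every sufficiently large $T$ there is a test sequence with $\max_k|v_k|\le C$ such that:*

1. *if $\varrho=1$, then $\Delta\le CT^{1-2r}$;*
2. *if $\varrho>1$, then $\Lambda\le C$, and $\Delta\to0$ as $T\to\infty$.*

*Proof.* If $\varrho=1$, the complexification of $\mathcal N$ contains a chain $e_1,\dots,e_r$ with $Ae_j=\zeta(e_j+e_{j-1})$, where $|\zeta|=1$ and $e_0=0$. We may assume $\operatorname{Re}e_1\ne0$. Set

$$\tilde v_k=\zeta^{k-T}\binom Tr^{-1}\sum_{j=1}^r\binom k{r+1-j}e_j.$$

These vectors are uniformly bounded, $\tilde v_0=0$, and $\tilde v_T\to e_1$ as $T\to\infty$. Pascal's rule gives

$$\tilde v_k-A\tilde v_{k-1}=\zeta^{k-T}\binom Tr^{-1}e_r.$$

Take $v_k=\operatorname{Re}\tilde v_k/|\operatorname{Re}\tilde v_T|$.

If $\varrho>1$, choose a unit vector $v$ in the unstable subspace of $A|_{\mathcal N}$ and put $v_k=A^{k-T}v$ for $k\ge1$. These vectors decay geometrically in $T-k$, and $\Delta=|v_1|^2$. ∎

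In case (b), inequality (7) becomes $\sigma^2\le C\mu(T^{1-2r}+\mu T)$ for all $T\ge T_*$, with $T_*$ a fixed integer. Since $0<\mu\le1$, we may take $T=T_*\lceil\mu^{-1/(2r)}\rceil$. Then

$$\sigma^2\le C\mu^{2-1/(2r)},\qquad\text{that is,}\qquad \mu\ge c\sigma^{4r/(4r-1)}.$$

In case (c), letting $T\to\infty$ gives $\sigma^2\le C\mu^2$, so $\mu\ge c\sigma$. Both exponents are smaller than two, and (5) yields the lower bounds on $J^*$.

### 4.3. The worst-case deviation

Consider case (b) or (c). Suppose that a controller has $G\le R=\varepsilon\sqrt\sigma$, where $\varepsilon$ is a small constant. Let $z(k)$ be its trajectory for $w\equiv0$. By Lemma 2, there is a test sequence with $|v_k|\le C$ and $\sqrt\Delta\le R$.

For each $k\le T$, consider the function

$$s\mapsto\ell(x(k)+3Rv_k+sq,\,u(k))-\ell(z(k)).$$

It is $O(R^2)$ at $s=0$, because $q^Tv_k=0$. Its derivative is at least $|q|^2/2$ for $|s|\le R$. It therefore has a zero $s_k=O(R^2)$, and we take $s_0=0$. The points $x'(k)=x(k)+3Rv_k+s_kq$ satisfy $x'(0)=0$ and

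$$x'(k+1)-f(x'(k),u(k))=3R(v_{k+1}-Av_k)+O(R^2)=O(\varepsilon^2\sigma).$$

For small $\varepsilon$ this is an allowed disturbance. The two trajectories have the same costs, so the controller applies the same inputs to both. But $|x'(T)|\ge2R-CR^2>R$, a contradiction. Hence $G^*\ge\varepsilon\sqrt\sigma$.

## 5. Controllers that attain the bounds

Assumptions 1–3 hold throughout this section. Each controller below keeps $z$ in a ball whose radius tends to zero with $\sigma$, so it is admissible for small $\sigma$. On cost histories that cannot occur, the input is set to zero.

### 5.1. Probing blocks

Time is divided into blocks of fixed length. Each block first probes the plant with amplitude $d$ and then steers an estimate $\hat x$ to the origin. The following lemma is proved in the appendix. Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$.

**Lemma 3.** *There are an integer $M>n$, a probing sequence $\mathbf p$, a vector $\mathbf g$ and matrices $K,E_0,E_1,E_2$ with the following properties. Let $\sigma\le d$. From a state $x$, apply $d\mathbf p$ for $M-n$ steps and then the sequence $K\hat x+d\mathbf g$ for $n$ steps. Let $\mathbf w$ collect the $M$ disturbances, and put $\rho=d+|x|$.*

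*If $\rho$ is below a fixed threshold, the first $M-n$ costs determine vectors*

$$y=x+\frac\sigma dE_1\mathbf w+O\!\left(\frac{\rho^3+\sigma\rho}d\right), \tag{10}$$

$$y'=\Pi x+\sigma E_2\mathbf w+O(\rho^2). \tag{11}$$

*If $|\hat x|$ is also below the threshold, all states and inputs in the block are $O(\rho+|\hat x|)$, and the final state is*

$$x^+=F(x-\hat x)+\sigma E_0\mathbf w+O(\rho^2+|\hat x|^2),\qquad F=A^M. \tag{12}$$

*If $q=0$, then $E_1=0$.*

From now on, a subscript $t$ is the block index. Thus $x_t=x(tM)$, and $\hat x_t$ may depend on $y_t$. We write

$$\rho_t=d+|x_t|+|\hat x_t|,\qquad \nu=\sigma/d.$$

### 5.2. Worst-case bounds

Suppose first that $\varrho<1$. Then $(A,q^T)$ is detectable, and

$$\ell(k)-\nabla_u\ell(0)^Tu(k)=q^Tx(k)+O(|z(k)|^2).$$

A strictly proper linear observer-based controller driven by this signal gives a smooth closed loop with a Schur linearization. A quadratic Lyapunov function then yields $G\le C\sigma$.

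Suppose next that $q=0$, and take $\hat x_t=y_t$. If $|x_t|\le d$, then (10) and (12) give $|x_{t+1}|\le C_1(d^2+\sigma)$ for a constant $C_1\ge1$. With $d=2C_1\sigma$, this is at most $d$ for small $\sigma$. Hence $G\le C\sigma$ again. Together with (5), this proves case (a).

For the other cases, put $K_1=1+\sqrt M\,|E_1|$.

**Lemma 4.** *There is $\varepsilon_0\in(0,1]$ with the following property. Suppose that*

$$d\le\nu,\qquad \nu^2\le\varepsilon_0d, \tag{13}$$

*and that the controller always chooses $|\hat x_t-y_t|\le2K_1\nu$. Then $|y_t-x_t|\le K_1\nu$ and $\rho_t\le C\nu$, for all $t$ and all disturbances in the unit ball.*

*Proof.* Conditions (13) imply $\nu\le\varepsilon_0$ and $\sigma\le\min\{d,\nu^2\}$. Put $K_2=3K_1|F|+1$ and suppose that $|x_t|\le K_2\nu$, which holds for $t=0$.

The remainder in (10) is at most $C\nu(\nu^2/d+\nu)$, hence at most $\nu$ for small $\varepsilon_0$. Thus $|y_t-x_t|\le K_1\nu$ and $|\hat x_t-x_t|\le3K_1\nu$. By (12),

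$$|x_{t+1}|\le3K_1|F|\nu+C\nu^2\le K_2\nu,$$

which closes the induction. ∎

Taking $d=\nu=\sqrt\sigma$ and $\hat x_t=y_t$ gives $G\le C\sqrt\sigma$, and then $J\le C\sigma$ by (5). This completes case (c) and the statement about $G^*$ in case (b).

### 5.3. Hidden modes on the unit circle

It remains to bound $J^*$ in case (b). We probe with a smaller amplitude and average the measurements over many blocks. A long window also accumulates nonlinear terms, so its length has to be selected from the data.

Assume the conditions of Lemma 4, which are verified below. Put $\tilde F=F(I-\Pi)$ and $b_t=F(y_t'-\hat x_t)$. The vector $b_t$ is known to the controller. Since $d\le\rho_t\le C\nu$, equations (10)–(12) give

$$\begin{aligned}x_{t+1}&=\tilde Fx_t+b_t+\beta_t,&\qquad\beta_t&=\sigma E_3\mathbf w_t+O(\rho_t^2),\\ y_t&=x_t+\gamma_t,&\gamma_t&=\nu E_1\mathbf w_t+O(\nu\rho_t^2/d),\end{aligned} \tag{14}$$

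with $E_3=E_0-FE_2$. We extend all sequences by zero to $t<0$. As $x_0=0$, relations (14) then hold for all $t\in\mathbb Z$.

The subspace $\mathcal N$ is invariant under $F$, so $\tilde F^j=F^j(I-\Pi)$ for $j\ge1$. In particular, $|\tilde F^j|\le C(1+j)^{r-1}$.

**Lemma 5.** *For every integer $T\ge1$ there are scalars $\omega_j$ and matrices $D_j$, with $|\omega_j|\le C/T$ and $|D_j|\le CT^{r-1}$, such that every solution of $x_{t+1}=\tilde Fx_t+h_t$ satisfies*

$$x_t=\sum_{j=1}^{nT}\big(\omega_jx_{t-j}+D_jh_{t-j}\big). \tag{15}$$

*Proof.* For $1\le s\le T$, write $\det(\zeta I-\tilde F^s)=\sum_{i=0}^n\pi_{i,s}\zeta^{n-i}$. All roots lie in the closed unit disc, so $|\pi_{i,s}|\le2^n$, and $\pi_{0,s}=1$. Express each $x_{t-is}$ through $x_{t-ns}$ and apply the Cayley–Hamilton theorem:

$$\sum_{i=0}^n\pi_{i,s}\,x_{t-is}=\sum_{j=1}^{ns}\Big(\sum_{i:\,is<j}\pi_{i,s}\tilde F^{\,j-is-1}\Big)h_{t-j}.$$

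The matrices in parentheses are $O(T^{r-1})$. Average over $s=1,\dots,T$. Each lag $j\ge1$ equals $is$ for at most $n$ pairs $(i,s)$, which gives $|\omega_j|\le n2^n/T$. ∎

This identity defines a predictor that uses only earlier blocks:

$$\hat x_t[T]=\sum_{j=1}^{nT}\big(\omega_jy_{t-j}+D_jb_{t-j}\big).$$

**The controller.** For a constant $\varepsilon\le\varepsilon_0$, to be fixed later, set

$$d=\varepsilon^{-1}\sigma^{2r/(4r-1)},\qquad \tau=(\varepsilon/d)^{1/r}.$$

For sufficiently small $\sigma$ we have $d\le\nu$, and

$$\nu\le\frac{\nu^2}d=\varepsilon^3\sigma^{(2r-2)/(4r-1)}\le\varepsilon,\qquad \frac{d^2\tau}{\nu^2}=\varepsilon^{-4+2/r}\ge1. \tag{16}$$

Let $\bar\imath$ be the least nonnegative integer with $4^{\bar\imath}d\ge K_1\nu$. For the levels $0\le i<\bar\imath$, define

$$R_i=4^id,\qquad T_i=\lceil8^{-i}\tau\rceil,\qquad \hat x_t^i=\hat x_t[T_i].$$

For the top level, put $R_{\bar\imath}=K_1\nu$ and $\hat x_t^{\bar\imath}=y_t$. Then $R_0=d$ and $R_i\le R_{i+1}\le4R_i$.

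Following [15], the controller takes $\hat x_t=\hat x_t^{i^*}$, where $i^*$ is the least index $i$ such that

$$|\hat x_t^i-\hat x_t^j|\le2R_j\qquad\text{for all }j\text{ with }i\le j\le\bar\imath.$$

The top index always qualifies. The rule ensures $|\hat x_t-y_t|\le2K_1\nu$, so Lemma 4 applies.

**Proposition 4.** *If $\varepsilon$ is a sufficiently small constant, this controller satisfies $\sup_t\mathbb E\rho_t^2\le Cd^2$ for all small $\sigma$.*

*Proof.* All constants in this proof are independent of $\varepsilon$. Put $P=\sup_t\mathbb E\rho_t^2$, which is finite by Lemma 4.

Say that level $i$ *fails* in block $t$ if $|\hat x_t^i-x_t|>R_i$. The top level never fails. Let $i$ be the least index such that no level $j\ge i$ fails. This index passes the selection test, so $i^*\le i$ and $|\hat x_t-x_t|\le3R_i$. If $i>0$, then level $i-1$ fails. Consequently,

$$\mathbb E|\hat x_t-x_t|^2\le9d^2+144\sum_{i<\bar\imath}R_i^2\,\mathbb P(\text{level }i\text{ fails}). \tag{17}$$

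By (14) and (15), the error of level $i$ is the sum of

$$Z_i=\sum_{j=1}^{nT_i}\big(\nu\omega_jE_1-\sigma D_jE_3\big)\mathbf w_{t-j}$$

and a remainder $Z_i'$ satisfying

$$|Z_i'|\le C\Big(\frac\nu d+T_i^r\Big)\frac1{T_i}\sum_{j=1}^{nT_i}\rho_{t-j}^2.$$

We have $T_i^r\le2^r(1+8^{-i}\varepsilon/d)$, and in particular $dT_i^r\le C$. The summands of $Z_i$ are therefore bounded by $C\nu/T_i$. They are independent and centred. Hoeffding's inequality, applied to each coordinate, and (16) give

$$\mathbb P(|Z_i|>R_i/2)\le2n\exp(-cR_i^2T_i/\nu^2)\le2n\exp(-c\,2^i).$$

These events contribute at most $Cd^2\sum_i16^i\exp(-c\,2^i)\le Cd^2$ to (17).

For the remainders, Markov's inequality gives

$$\sum_{i<\bar\imath}R_i^2\,\mathbb P(|Z_i'|>R_i/2)\le CP\sum_{i<\bar\imath}\Big(R_i\frac\nu d+R_i+2^{-i}\varepsilon\Big)\le C\varepsilon P,$$

where we used $\sum_iR_i\le C\nu$ and (16). Thus

$$\sup_t\mathbb E|\hat x_t-x_t|^2\le Cd^2+C\varepsilon P.$$

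Finally, (12) and Lemma 4 give $|x_{t+1}|\le C(|\hat x_t-x_t|+\sigma+\nu\rho_t)$, while $\rho_t\le d+2|x_t|+|\hat x_t-x_t|$. Since $\sigma\le d$ and $\nu\le\varepsilon$, it follows that $P\le Cd^2+C\varepsilon P$. Fix $\varepsilon$ with $C\varepsilon\le1/2$. ∎

By Lemma 3, $|z(k)|\le C\rho_t$ throughout block $t$. Lemma 1 now gives

$$J\le Cd^2=O\big(\sigma^{4r/(4r-1)}\big).$$

This completes the proof of Theorem 1. ∎

## 6. Practical consequences

In cases (b) and (c), the nominal equivalence asserted in [1, Theorem 3] has no extension to disturbed plants, even up to a constant factor in the loss. The ISS result [1, Theorem 5] is stated in terms of the prediction error. Any ISS estimate for $(x,u)$ in terms of the process disturbance must have a gain of at least $c\sqrt\sigma$ in these cases.

The obstruction is not confined to exact integrators. By (6), a slow mode is almost hidden.

**Corollary 1 (Slow modes).** *Let Assumptions 1 and 2 hold with $q\ne0$, and let $\delta$ be the smallest singular value of $I-A$. Every cost-only controller satisfies*

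$$\mu\ge c\min\{\sigma^{4/3},\ \sigma^2/\delta\},$$

*where $\sigma^2/0=\infty$. The constant depends only on the quantities listed in Proposition 3 and on an upper bound for $|\eta|$.*

*Proof.* If $\delta\ge|q|/(2|\eta|)$, use (8). Otherwise, take a unit vector $v'$ with $|(I-A)v'|=\delta$. By (6), its distance from $q^\perp$ is at most $|\eta|\delta/|q|\le1/2$. Its normalized projection $v$ onto $q^\perp$ therefore satisfies $|(I-A)v|\le C\delta$.

The test sequence $v_k=(k/T)v$ has $\Delta\le C(1/T+T\delta^2)$ and $\Lambda\le T$. With $T=\lceil(\delta^2+\mu)^{-1/2}\rceil$, inequality (7) gives $\sigma^2\le C\mu(\delta+\sqrt\mu)$. ∎

The gap disappears if the plant reports a different scalar.

**Corollary 2 (Reporting the rotated cost).** *Let Assumptions 1 and 2 hold and let $(A,B)$ be controllable. If the plant reports $L(z(k))$ in place of $\ell(k)$, then for small $\sigma$ some controller achieves $G\le C\sigma$ and $|J|\le C\sigma^2$.*

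*Proof.* By (2), $\nabla L(0)=0$ and $\nabla_{xx}L(0)$ is positive definite. Proposition 2 shows that Assumption 3 holds for the measurement $L$. The controller of Section 5.2 for $q=0$ then gives $G\le C\sigma$, and Lemma 1 bounds the loss. ∎

## 7. Case study

Let $\mathcal X$ and $\mathcal U$ be balls of radius $1/4$ about the origin in $\mathbb R^n$. For an invertible $A$, consider

$$f(x,u)=Ax+u,\qquad \ell(x,u)=|x|^2+|u|^2+\eta^T\big((A-I)x+u\big).$$

The cost is strictly convex, hence Morse in $x$. With $\lambda(x)=\eta^Tx$ we have $L=|z|^2$, so Assumption 2 holds. Assumption 3 follows from Proposition 2. Since $\lambda$ is linear, the loss of an admissible controller equals the long-run mean of $\mathbb E|z|^2$.

### 7.1. A tank and a production unit

Take $A=\operatorname{diag}(1-\delta,1/2)$ with $0\le\delta\le1/4$, and $\eta=(1,2)$. The first state is a tank level with leakage $\delta$. The second is a product sold at a fixed price. The state feedback $u=-Ax$ loses at most $2\sigma^2$.

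For $\delta=0$, Theorem 1 gives $J^*\asymp\sigma^{4/3}$ and $G^*\asymp\sqrt\sigma$.

For $\delta>0$, we have $q=-(\delta,1)$, and the linearization is observable. By the inverse function theorem, the undisturbed plant has a smooth exact oracle of memory two near the optimum, valid for all small inputs. Nevertheless, Corollary 1 gives

$$\frac{J^*(\sigma)}{\sigma^2}\ge c\min\{\sigma^{-2/3},\ \delta^{-1}\},$$

with $c$ independent of $\delta$. So the existence of a smooth exact oracle puts no uniform bound on the price of cost-only measurement.

### 7.2. Every exponent occurs

Take $A=\operatorname{diag}(A_0,1/2)$ and $\eta=(0,\dots,0,2)$. Then $q=(0,\dots,0,-1)$ and $A|_{\mathcal N}=A_0$. A Jordan block $A_0$ of size $r$ with eigenvalue one gives the exponent $4r/(4r-1)$. The scalar $A_0=2$ gives the exponent one.

### 7.3. The role of Assumption 3

In the example with $A_0=2$, delete the term $x_1^2$ from the cost. The storage function $\lambda=2x_2-x_1^2$ gives

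$$L=3x_1^2+4x_1u_1+2u_1^2+x_2^2+u_2^2,$$

which is positive definite. The cost has no critical point in $x$ on the operating region, so it is Morse there.

However, a change in the first component of $w(0)$ affects no cost and no input, and its effect on the state doubles at each step. Hence $G^*=\infty$. The second-order condition in Assumption 3 cannot be dropped from the upper bounds, or replaced by the Morse property on the operating region.

## 8. Conclusion

Under Assumptions 1–3, the order of the best small-noise performance available from cost measurements is determined by the cost gradient and by the modes that it hides. When the state gradient is nonzero, marginal and unstable hidden modes create a polynomial gap from state feedback, which no oracle can close. Integrators always belong to this class. Reporting the rotated cost restores the order of state feedback with a single scalar signal.

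The results are local and determine orders, not constants. The matching controllers use the model and the disturbance level, and the lower bounds use disturbances in all state directions. Degenerate disturbances are not covered.

## Appendix A. Proof of Lemma 3

**Cancelling the free response.** Let $h_k(x)=H_k(x,0)$. The second-order Taylor polynomials of these functions at the origin lie in a finite-dimensional space. Hence there are an integer $N_0$ and coefficients $\alpha_{k,i}$ such that, for each fixed $k$,

$$h_k(x)-\sum_{i<N_0}\alpha_{k,i}h_i(x)=O(|x|^3).$$

**One experiment.** Fix $j\ge N_0$, $k\ge0$ and $e\in\mathbb R^m$. From a state $x$, run the plant for $j+k+1$ steps, with input $de$ at time $j$ and zero input otherwise. Let $\mathbf v$ collect the additive disturbances $\sigma w$ in these steps, and form

$$Y(x,d,\mathbf v)=\ell(j+k)-\sum_{i<N_0}\alpha_{j+k,i}\,\ell(i).$$

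This function is smooth and $Y(x,0,0)=O(|x|^3)$. The subtracted costs do not depend on $d$, so $\partial_d\partial_xY(0)=e^T\Gamma_kA^j$. Taylor's formula gives

$$Y(x,d,0)-Y(0,d,0)-Y(x,0,0)=d\,e^T\Gamma_kA^jx+O(\rho^3).$$

Since $\sigma\le d\le\rho$, it also gives

$$Y(x,d,\mathbf v)-Y(x,d,0)=\partial_{\mathbf v}Y(0)\mathbf v+O(\sigma\rho).$$

The number $Y(0,d,0)$ is known from the model. The controller can therefore compute

$$\frac{Y(x,d,\mathbf v)-Y(0,d,0)}d=e^T\Gamma_kA^jx+\frac1d\,\partial_{\mathbf v}Y(0)\mathbf v+O\!\left(\frac{\rho^3+\sigma\rho}d\right). \tag{A.1}$$

If $q=0$, the chain rule gives $\partial_{\mathbf v}Y(0)=0$.

**Concatenating experiments.** Begin the block with $n$ zero inputs. The corresponding costs equal $q^TA^ix$, $i<n$, plus fixed linear functions of $\sigma\mathbf w$ and errors $O(\rho^2)$. The rows $q^TA^i$ span $\mathcal N^\perp$, which gives (11).

Now append experiments one after another. An experiment that begins at time $t$ of the block starts from

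$$x(t)=A^tx+d\,g_t+O(\sigma+\rho^2),$$

where $g_t$ is a known vector. Note that $\sigma+\rho^2\le(\rho^3+\sigma\rho)/d$. After the known term is subtracted, (A.1) thus measures $e^T\Gamma_kA^{j+t}x$ with an error of the form required in (10).

Suppose that, at time $t$, the rows collected so far annihilate some $v\ne0$. Then $v\in\mathcal N$, and $A^{t+N_0}v$ is a nonzero vector of $\mathcal N$. Assumption 3 provides $j\ge N_0$, $k$ and $e$ with $e^T\Gamma_kA^{j+t}v\ne0$. Appending this experiment lowers the dimension of the common kernel.

After at most $n$ experiments the rows have rank $n$. Their inputs, together with the initial zeros, define $\mathbf p$. Applying a left inverse gives (10), with the errors $O(\sigma+\rho^2)$ of the first $n$ costs placed in the remainder. In particular, $E_1=0$ if $q=0$.

**Steering.** Let $\mathbf u$ collect the last $n$ inputs. The linearized final state is

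$$Fx+d\,\bar g+\mathcal C\mathbf u+\sigma E_0\mathbf w,$$

where $\bar g$ is known and the controllability matrix $\mathcal C$ has a right inverse $\mathcal C^\dagger$. Choose $\mathbf u=-\mathcal C^\dagger(F\hat x+d\bar g)$. Since $M$ is fixed and $f$ is smooth, all states and inputs in the block are $O(\rho+|\hat x|)$, and Taylor's formula gives (12). ∎

## References

[1] J. M. Manzano, D. Muñoz de la Peña, D. Limon, Oracle-based economic predictive control, arXiv:2104.09490 (2021).

[2] R. Amrit, J. B. Rawlings, D. Angeli, Economic optimization using model predictive control with a terminal cost, Annual Reviews in Control 35 (2011) 178–186.

[3] J.-M. Coron, On the stabilization of controllable and observable systems by an output feedback law, Mathematics of Control, Signals, and Systems 7 (1994) 187–216.

[4] H. Shim, A. R. Teel, Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback, Automatica 39 (2003) 441–454.

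[5] L. Brivadis, J.-P. Gauthier, L. Sacchelli, U. Serres, New perspectives on output feedback stabilization at an unobservable target, ESAIM: Control, Optimisation and Calculus of Variations 27 (2021) 102.

[6] D. Nešić, E. D. Sontag, Input-to-state stabilization of linear systems with positive outputs, Systems & Control Letters 35 (1998) 245–255.

[7] M. Guay, D. Dochain, Two-channel extremum seeking for nonlocal stabilization with state–input objectives, arXiv:2612.40023.

[8] M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan, S. Jin, How much sensing information is needed to control an unstable linear system?, arXiv:2606.31396.

[9] L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean, M. Fazel, Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations, arXiv:2610.33412.

[10] J. D. Roberts, Extremum or hill-climbing regulation: a statistical theory involving lags, disturbances and noise, Proceedings of the IEE 112 (1965) 137–150.

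[11] B. A. Pearlmutter, Bounds on query convergence, arXiv:cs/0511088 (2005).

[12] B. Z. Bobrovsky, M. Zakai, A lower bound on the estimation error for Markov processes, IEEE Transactions on Automatic Control 20 (1975) 785–788.

[13] I. Ziemann, H. Sandberg, Regret lower bounds for learning linear quadratic Gaussian systems, arXiv:2201.01680 (2022).

[14] N. D. Mermin, Absence of ordering in certain classical systems, Journal of Mathematical Physics 8 (1967) 1061–1064.

[15] O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, Theory of Probability and Its Applications 35 (1991) 454–466.
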